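# Convergence and Nonconvergence of the BFGS Matrices in the Conjugate Projection Gradient Method with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The superlinear convergence theorem for the conjugate projection gradient method assumes that the quasi-Newton matrices converge. This study examines that assumption for the BFGS update and linear equality constraints. For the unit-step method without correction, consider runs whose errors are summable and whose limit satisfies the second-order sufficient condition. With one degree of freedom and a Lipschitz Hessian, the matrices converge. With two, they converge for analytic objectives but not for all strongly convex $C^\infty$ objectives. With three or more, they can fail to converge for a strongly convex polynomial of degree six, although the iterates converge Q-quadratically. All possible sets of accumulation points are determined for smooth objectives. A polynomial counterexample is also given for the complete algorithm of Zhu and Zhang.

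**Key words:** Linear constrained optimization, conjugate projection, BFGS update, convergence of matrices, Ge–Powell theorem

## INTRODUCTION

The problem studied is

$$\min f(x)\quad\text{s.t.}\quad F(x)=A^Tx-b=0,\tag{1}$$

where $A\in\mathbb R^{n\times m}$, $m\ge1$, and $p=n-m\ge1$ is the number of degrees of freedom.

Variable metric projection methods for linear constraints go back to Goldfarb (1969). Zhu and Zhang (2006) gave a conjugate projection method and a superlinear convergence theorem for it. Their hypothesis H 5 requires that the quasi-Newton matrices $B_k$ converge. Without constraints this need not be assumed. Ge and Powell (1983) proved that the unit-step BFGS and DFP matrices converge when the iterates tend to a nondegenerate minimizer and the Hessian is Lipschitz. Stoer (1984) extended this to the restricted Broyden class. Boggs and Tolle (1994) gave sufficient conditions for steps that need not come from an optimization method.

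It is natural to ask whether H 5 is likewise automatic under linear constraints. Eliminating the constraints does not answer this. It controls the conjugate projection $P_k$, but not the matrix $Q_k$ that produces the multipliers and the correction.

This study shows that the answer is no, and locates the boundary. For the regular runs of the uncorrected unit-step method (Definition 1):

- $B_k$ converges if $p=1$, or if $p=2$ and $f$ is analytic (Theorem 2).
- For $p\ge2$ it can fail to converge for a strongly convex $C^\infty$ function. Theorems 1 and 3 describe exactly which accumulation sets occur.
- For $p\ge3$ it can fail to converge for a strongly convex polynomial (Theorem 4).

Theorem 4 also covers the complete algorithm of Zhu and Zhang, with five variables and two constraints. The uncorrected method is BFGS-SQP from a feasible point, so the Ge–Powell theorem does not extend to SQP either.

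In the counterexamples of Dai (2013), Mascarenhas (2014) and Liu *et al*. (2026b), the iterates fail to approach a solution. Here they converge at least quadratically, and $B_k$ and $B_k^{-1}$ stay bounded. Two devices used below are known: rotation through angles that are square summable but not summable, and interpolation of gradients by bump functions (see Liu *et al*., 2026a, b). The main difficulty is to make the algorithm itself produce such a rotation on a fixed polynomial, where bump functions are unavailable.

## DESCRIPTION OF ALGORITHM

Two assumptions are made throughout.

**H 1:** $f$ has a locally Lipschitz Hessian.

**H 2:** $A$ has rank $m$.

For a symmetric positive definite $B_k$, put

$$S_k=(A^TB_k^{-1}A)^{-1},\qquad Q_k=S_kA^TB_k^{-1},\qquad P_k=B_k^{-1}(I-AQ_k).$$

With $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, the BFGS update is

$$B_{k+1}=U(B_k,s_k,y_k),\qquad U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{2}$$

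For problem (1) and this update, the method of Zhu and Zhang (2006) takes the following form.

**Algorithm A**

**Step 0:** Choose a feasible point, a positive definite matrix, an initial penalty, and $\alpha\in(0,1/2)$, $\xi\in(0,1)$, $\delta>2$, $\tau\in(2,3)$, $c_\varepsilon>0$.

**Step 1:** With $e=(1,\dots,1)^T$, compute

$$d_0^k=-P_k\nabla f(x_k)-Q_k^TF(x_k),\qquad d^k=d_0^k-\|d_0^k\|^\tau Q_k^Te.$$

Stop if $d_0^k=0$. Otherwise put $c_k=\max\{c_{k-1},\|Q_k\nabla f(x_k)\|_\infty+c_\varepsilon\}$.

**Step 2:** Let $G_k=f+c_k\|F\|_1$ and $D_k=\nabla f(x_k)^Td_0^k-c_k\|F(x_k)\|_1$. Set $x_{k+1}=x_k+d^k$ if

$$D_k\le-\xi\max\{\|d_0^k\|,\|d^k\|\}^\delta,\qquad G_k(x_k+d^k)\le G_k(x_k)+\alpha D_k.\tag{3}$$

Otherwise use the line searches of the original algorithm, which our example never reaches.

**Step 3:** Update by (2) and return to Step 1.

Dropping the correction and the tests gives the underlying local method.

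**Algorithm B:** From a feasible point and a positive definite matrix, set $x_{k+1}=x_k-P_k\nabla f(x_k)$ and update by (2).

**Definition 1:** An infinite run of Algorithm B is *regular* if $s_k^Ty_k>0$ for all $k$ and $\sum\|x_k-x^*\|<\infty$, where $x^*$ is a K-T point and $\nabla^2f(x^*)$ is positive definite on $\ker A^T$.

For a unit vector $u$ and any vector $c$, write

$$\Pi(u)=I-uu^T,\qquad \Delta(u,c)=cu^T+uc^T-(u^Tc)uu^T.$$

Thus $\Delta$ is odd in $u$ and linear in $c$, and $\|\Delta(u,c)\|\le3\|c\|$. The symbol $\asymp$ means that a ratio stays between two positive constants.

## CONVERGENCE OF MATRICES

We begin with three elementary properties of the update.

**Lemma 1:** Let $B$ be positive definite, $s^Ty>0$, $B_+=U(B,s,y)$ and $V=I-sy^T/s^Ty$.

(i) If $A^Ts=0$, then $S_+=S$, $Q_+^T=VQ^T$ and $P_+=VPV^T+ss^T/s^Ty$.

(ii) $B_+s=y$ and $B=U(B_+,s,Bs)$.

(iii) Let $u=s/\|s\|$ and $c=(y-Bs)/\|s\|$. If $\|B-I\|$ and $\|c\|$ are small, then

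$$B_+=B+\Delta(u,c)+O\big(\|c\|(\|B-I\|+\|c\|)\big).$$

**Proof:** Part (i) follows from $B_+^{-1}=VB^{-1}V^T+ss^T/s^Ty$, $V^TA=A$ and $B^{-1}=P+Q^TS^{-1}Q$. Part (ii) is a substitution in (2). For (iii), the function $U(B,u,Bu+c)-B$ is smooth and vanishes at $c=0$. Its derivative in $c$ at $B=I$, $c=0$ is $\Delta(u,\cdot)$. ∎

Algorithm B is affine invariant. For a regular run we may therefore use *normal coordinates* $x=(z,w)\in\mathbb R^p\times\mathbb R^m$, in which

$$F(x)=w,\qquad x^*=0,\qquad \nabla^2_{zz}f(0)=I,\qquad \nabla^2_{zw}f(0)=0.$$

Since $P_kA=0$ and $Q_kA=I$, we can write

$$P_k=\begin{pmatrix}H_k&0\\0&0\end{pmatrix},\qquad Q_k^T=\begin{pmatrix}W_k\\I\end{pmatrix},\qquad B_k^{-1}=P_k+Q_k^TS^{-1}Q_k,\tag{4}$$

where $S$ is constant by Lemma 1.

Put $\varphi(z)=f(z,0)$ and $g_k=\nabla\varphi(z_k)$. In these coordinates $s_k$ and $y_k$ denote the $z$-components, and $\eta_k$ denotes the increment of $\nabla_wf$. By Lemma 1(i), $z_k$ and $M_k=H_k^{-1}$ form a unit-step BFGS run for $\varphi$, and

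$$W_{k+1}=W_k-\frac{s_k(y_k^TW_k+\eta_k^T)}{s_k^Ty_k}.\tag{5}$$

Let

$$\rho_k=\|z_k\|,\quad q_k=\rho_{k+1}/\rho_k,\quad u_k=s_k/\|s_k\|,\quad \Pi_k=\Pi(u_k),\quad E_k=H_k-I.$$

**Lemma 2:** On a regular run, $H_k$ tends to a positive definite matrix $H_*$. Moreover $E_ku_k\to0$, $q_k\to0$, and

$$E_{k+1}=\Pi_kE_k\Pi_k+O(\rho_k),\qquad W_{k+1}=\Pi_kW_k+O(\rho_k).\tag{6}$$

**Proof:** By H 1, both $y_k-s_k$ and $\eta_k$ are $O((\rho_k+\rho_{k+1})\|s_k\|)$.

Theorem 3.2 of Byrd and Nocedal (1989) states that if $s_k^Ty_k>0$ and $\sum\|y_k-s_k\|/\|s_k\|<\infty$, then $M_k$ and $M_k^{-1}$ are bounded and $(M_k-I)u_k\to0$. Hence $E_ku_k\to0$ and $g_{k+1}=y_k-M_ks_k=o(\|s_k\|)$, so $q_k\to0$. The theorem of Ge and Powell (1983) stated above, applied to $\varphi$, gives the convergence of $H_k$.

The inverse update gives the first formula in (6). By (5), $W_{k+1}=\Pi_kW_k+O(\rho_k(1+\|W_k\|))$. Thus $W_k$ is bounded, and the second formula follows. ∎

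By (4), the accumulation set of $B_k$ is homeomorphic to that of $W_k$. It remains to study the latter.

**Definition 2:** Let $H_*$ be positive definite and $N=\ker(H_*-I)$. A triple $(H_*,W_*,K)$ is *admissible* if:

- $W_*$ is a $p\times m$ matrix with columns in $N^\perp$;
- $K$ is a nonempty compact connected set of $p\times m$ matrices with columns in $N$;
- all $Y\in K$ have the same Gram matrix $Y^TY=\Gamma$, and $\operatorname{rank}\Gamma<\dim N$.

**Theorem 1:** On a regular run, the accumulation set of $W_k$ is $W_*+K$ for an admissible triple $(H_*,W_*,K)$ with $H_*=\lim H_k$. Moreover $\sum\|W_k^Tu_k\|^2<\infty$.

**Proof:** By (6),

$$W_{k+1}^TW_{k+1}=W_k^TW_k-W_k^Tu_ku_k^TW_k+O(\rho_k).$$

So $\sum\|W_k^Tu_k\|^2<\infty$, the matrices $W_k^TW_k$ converge, and $W_{k+1}-W_k\to0$. In particular the accumulation set is compact and connected.

Next we show that the component of $W_k$ in $N^\perp$ converges, separating the eigenvalues in the spirit of Ge and Powell. Assume $H_*\ne I$, since otherwise there is nothing to show. Let $2\gamma$ be the least modulus of a nonzero eigenvalue of $H_*-I$. Let $Z_k$ be the spectral projector of $E_k$ for eigenvalues of modulus at least $\gamma$. It tends to the projector onto $N^\perp$.

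Put $\omega_k=\|Z_ku_k\|$. Since $Z_k$ commutes with $E_k$, (6) gives $(E_{k+1}-E_k)Z_k=O(\omega_k+\rho_k)$. The matrix $L=(I-Z_{k+1})Z_k$ satisfies

$$E_{k+1}L-LE_k=(I-Z_{k+1})(E_{k+1}-E_k)Z_k,$$

where $\|E_{k+1}L\|=o(1)\|L\|$ and $\|LE_k\|\ge\gamma\|L\|$. For large $k$ the two projectors have equal rank, so

$$\|Z_{k+1}-Z_k\|=\|L\|=O(\omega_k+\rho_k).\tag{7}$$

Now $g_{k+1}=M_kE_ks_k+O(\rho_k\|s_k\|)$ and $g_{k+1}=o(\|s_k\|)$. Together with (7) and $g_{k+1}=-M_{k+1}s_{k+1}$, this gives constants $c,C>0$ such that, for large $k$,

$$(c\omega_k-C\rho_k)\|s_k\|\le\|Z_{k+1}g_{k+1}\|\le C\omega_{k+1}\|s_{k+1}\|.$$

Therefore $\omega_k\le\frac12\omega_{k+1}+O(\rho_k)$. As $\omega_k\le1$, summation gives $\sum\omega_k<\infty$. By (6) and (7), $Z_kW_k$ has summable increments. Call its limit $W_*$.

The accumulation set is thus $W_*+K$, where the members of $K$ have columns in $N$ and a common Gram matrix. Finally, any accumulation point $(u,W_*+Y)$ of $(u_k,W_k)$ has $u\in N$ and $Y^Tu=0$. Hence $\operatorname{rank}Y<\dim N$. ∎

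**Theorem 2:** On a regular run, $B_k$ converges if $p=1$, or if $p=2$ and $f$ is real analytic near $x^*$.

**Proof:** If $p=1$, Theorem 1 gives $K=\{0\}$.

Let $p=2$ and suppose that $W_k$ does not converge. Then $\operatorname{rank}\Gamma=1$ and $N=\mathbb R^2$, so $E_k\to0$. Some column $v_k$ of $W_k$ has norm tending to a positive limit. Both $u_k^Tv_{k+1}$ and $u_{k+1}^Tv_{k+1}$ are square summable. Hence the angles $\theta_k$ between the lines $\mathbb Ru_k$ and $\mathbb Ru_{k+1}$ satisfy $\sum\theta_k^2<\infty$.

These lines cannot converge. If they tended to $\mathbb Ru$, the conditions $Y^Tu=0$ and $Y^TY=\Gamma$ would leave two possible matrices, and the connected set $K$ would be a point. So the lines accumulate on an arc. The same holds for the lines through $a_k=z_k/\rho_k=-u_k+O(q_k)$.

If $\varphi$ is quadratic, then $E_{k+1}s_k=0$, so $z_{k+2}=-E_{k+1}z_{k+1}$ is orthogonal to $s_k$. This contradicts $\theta_k\to0$.

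Otherwise let $h$ be the first nonzero homogeneous Taylor term of $\varphi$ of degree $\ell+2\ge3$, and put $\epsilon_k=\rho_k^\ell$. Then

$$y_k-s_k=-\epsilon_k\rho_k\,[\nabla h(a_k)+O(\rho_k+q_k)],\tag{8}$$

so the first error term in (6) is $O(\epsilon_k)$. The numbers $\nu_k=\|\Pi_kE_k\Pi_k\|$ therefore satisfy

$$\nu_{k+1}=\nu_k\cos^2\theta_k+O(\epsilon_k).$$

They tend to zero, and the tails of $\prod\cos^2\theta_k$ tend to one. Solving backwards gives $\nu_k=O(\sum_{j\ge k}\epsilon_j)=O(\epsilon_k)$. Hence $E_{k+1}=O(\epsilon_k)$ and $q_{k+1}=O(\epsilon_k)$.

Apply Lemma 1(iii) to the update of $M_{k+1}$, using $y_{k+1}-M_{k+1}s_{k+1}=g_{k+2}$ and $M_{k+2}-I=O(\epsilon_{k+1})$. This gives

$$M_{k+1}-I=q_{k+1}\Delta(a_{k+1},a_{k+2})+O(\epsilon_k\rho_{k-1}).$$

The secant equation $(M_{k+1}-I)s_k=y_k-s_k$ and (8) now yield

$$\nabla h(a_k)=\lambda_k\Delta(a_{k+1},a_{k+2})a_k+O(\rho_{k-1}),\qquad \lambda_k=q_{k+1}/\epsilon_k=O(1).\tag{9}$$

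Since $\Delta(a,a)a=a$ and $\theta_k\to0$, the vector $\nabla h(a)$ is parallel to $a$ on an arc. So $h$ is constant on the unit circle, and there $\nabla h(a)=ca$ with $c\ne0$.

Let $t_k\to0$ be the tangent of the signed angle from $\mathbb Ra_k$ to $\mathbb Ra_{k+1}$. In the oriented orthonormal basis beginning with $a_{k+1}$, the vectors $a_k$, $a_{k+2}$ and $\Delta(a_{k+1},a_{k+2})a_k$ are parallel to

$$(1,-t_k),\qquad(1,t_{k+1}),\qquad(1-t_kt_{k+1},\,t_{k+1}).$$

Thus (9) gives $t_k+(1-t_k^2)t_{k+1}=O(\rho_{k-1})$, and so $|t_k|\le|t_{k+1}|+O(\rho_{k-1})$. Since $t_k\to0$ and $q_k\to0$, we obtain $t_k=O(\rho_{k-1})$. The angles are then summable and the lines converge, a contradiction. ∎

## NONCONVERGENCE OF MATRICES

Both constructions run the update backwards by Lemma 1(ii). They use the theorem of Tychonoff (1935) in this form: a continuous self-map of a countable product of nonempty compact convex subsets of Euclidean spaces has a fixed point. In each application, every component of the map is a continuous function of finitely many coordinates.

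**Theorem 3:** Let $(H_*,W_*,K)$ be admissible and $0<\epsilon<1$. There are $f\in C^\infty(\mathbb R^n)$, with $\|\nabla^2f-I\|\le\epsilon$ everywhere, and a regular run in normal coordinates such that:

- $H_k\to H_*$;
- the accumulation set of $W_k$ is exactly $W_*+K$;
- $\|x_{k+1}\|=O(\|x_k\|^j)$ for every $j$.

**Proof:** It suffices to treat $H_*=I$ and $W_*=0$. In general we construct the run in $N$ and add $\frac12\|z'\|^2$ for $z'\in N^\perp$. The blocks $H_*|_{N^\perp}$ and $W_*$ are then never changed.

*Directions.* We first find unit vectors $u_k$ and matrices $W_{k+1}=\Pi(u_k)W_k$ with accumulation set $K$. For $p=1$ take $u_k=1$ and $W_k=0$, so let $p\ge2$.

Since $\operatorname{rank}\Gamma<p$, there is a $p\times m$ matrix $C$ with zero last row and $C^TC=\Gamma$. The group $SO(p)$ acts transitively on $\{Y:Y^TY=\Gamma\}$, so the orbit map $O\mapsto OC$ is open. Since $K$ is compact and connected, it is the accumulation set of a sequence $Y_j\in K$ with $Y_{j+1}-Y_j\to0$. We can therefore write $Y_j=\bar O_jC$ with $\bar O_j^{-1}\bar O_{j+1}\to I$.

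For $i<p$, let $R_i(\theta)$ be the rotation through $\theta$ in the coordinate plane $(i,p)$. The generators of these rotations generate the Lie algebra of $SO(p)$. By the theorem of Chow (1939), any two points of a connected open subset of $SO(p)$ can be joined inside it by finitely many arcs $\theta\mapsto OR_i(\theta)$.

Join $\bar O_j$ to $\bar O_{j+1}$ in this way, within sets whose diameters tend to zero, and subdivide the arcs finely. We obtain

$$O_{k+1}=O_kR_{i_k}(\theta_k),\qquad|\theta_k|\le1,\qquad\sum\theta_k^2<\infty,$$

and $O_kC$ has accumulation set $K$.

Put $u_k=O_{k+1}e_p$. Let $\Lambda_k$ be the identity matrix with its $i_k$-th diagonal entry replaced by $\cos\theta_k$. If $Y$ has zero last row, then $\Pi(u_k)O_kY=O_{k+1}\Lambda_kY$. So the matrices

$$W_k=O_k\Big(\prod_{j\ge k}\Lambda_j\Big)^{-1}C$$

have the required properties.

*Reduced matrices.* Let $s_k=\sigma_ku_k$, where $\sigma_0>0$ is small and $\sigma_{k+1}=\sigma_k^{k+2}$. On the sequences of symmetric matrices with $\|M_k-I\|\le4\sigma_{k+1}/\sigma_k$, consider the map

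$$M_k\mapsto U\big(M_{k+1},\,s_k,\,M_{k+1}(s_k+s_{k+1})\big).$$

By Lemma 1(iii) it is a self-map. Take a fixed point and put

$$g_k=-M_ks_k,\qquad y_k=g_{k+1}-g_k,\qquad z_k=-\sum_{j\ge k}s_j.$$

Lemma 1(ii) gives $M_{k+1}s_k=y_k$ and $M_{k+1}=U(M_k,s_k,y_k)$. Also $g_k-z_k=O(\sigma_{k+1})$. The choice

$$\eta_k=W_k^T\big(\sigma_k^{-2}(s_k^Ty_k)s_k-y_k\big)=O(\sigma_{k+1})$$

turns (5) into $W_{k+1}=\Pi(u_k)W_k$.

*Objective.* Let $x_k=(z_k,0)$ and $\gamma_k=(g_k-z_k,\,-\sum_{j\ge k}\eta_j)$. Take a smooth function $\chi$ supported in the unit ball and equal to one near $0$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_k\chi\big(4(x-x_k)/\sigma_k\big)\,\gamma_k^T(x-x_k).$$

The supports are disjoint and avoid $0$. The $j$-th derivatives of the $k$-th term are $O(\sigma_k^{k+3-j})$. So $f\in C^\infty$, $\nabla f(0)=0$, $\nabla^2f(0)=I$ and $\|\nabla^2f-I\|=O(\sigma_0)$.

Finally, $\nabla f(x_k)=x_k+\gamma_k$. Hence Algorithm B, started from $x_0$ and the matrix (4) with $H_0=M_0^{-1}$ and $S=I$, generates these sequences. ∎

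Taking $H_*=I$ and a circle for $K$ gives nonconvergence for every $p\ge2$ and $m\ge1$.

For a polynomial the directions cannot be prescribed freely. The proof of Theorem 2 shows that relation (9) prevents slow rotation in the plane. We now show that it permits slow rotation in $\mathbb R^3=\mathbb C\times\mathbb R$. Put $R_*=\sqrt2-1$ and

$$h(X,Z)=(17+6\sqrt2)Z^4+2(13-2\sqrt2)Z^2|X|^2-(23+18\sqrt2)|X|^4.\tag{10}$$

**Lemma 3:** There are unit vectors $a_k\in\mathbb R^3$, angles $\phi_k$ and numbers $\lambda_k>0$ with the following properties.

(i) $\nabla h(a_k)=\lambda_k\Delta(a_{k+1},a_{k+2})a_k$, where $\lambda_k$ has a positive limit and $\lambda_{k+1}-\lambda_k=O(k^{-2})$.

(ii) The matrices $J_k=\lambda_k\Delta(a_{k+1},a_{k+2})-\nabla^2h(a_k)$ have uniformly bounded inverses for large $k$.

(iii) $\phi_{k+1}-\phi_k\asymp1/k$, the vector $a_k$ is orthogonal to $n_k=(ie^{i\phi_k},0)$, and

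$$a_k=2^{-1/4}\big((-1)^k\sqrt{R_*}\,e^{i\phi_k},\,1\big)+O(1/k).$$

In particular $a_k^Ta_{k+1}\to\sqrt2-1$.

**Proof:** *The recurrence.* We seek $a_k$ as the normalization of $((-1)^kX_k,1)$. The vector $\nabla h(X,1)$ is a positive multiple of $(\psi(|X|^2)X,1)$, where

$$\psi(R)=\frac{13-2\sqrt2-(23+18\sqrt2)R}{17+6\sqrt2+(13-2\sqrt2)R}.$$

For vectors with $a^Ta'>0$, the vector $\Delta(a'/\|a'\|,a'')a$ is a positive multiple of $a''+\kappa a'$, where

$$\kappa=\frac{a^Ta''}{a^Ta'}-\frac{a'^Ta''}{a'^Ta'}.$$

So, provided $a_k^Ta_{k+1}>0$ and $1+\kappa>0$, the equation in (i) holds with some $\lambda_k>0$ exactly when

$$X_{k+2}-\kappa X_{k+1}=(1+\kappa)\psi(|X_k|^2)X_k.\tag{11}$$

Write $|X_k|^2=R=R_*e^{2t}$ and $X_{k+1}=(1+\zeta)X_k$, with $\zeta=\beta+i\theta$. Primes on $t,\zeta,\beta,\theta$ will denote the next index. Then

$$\kappa=\frac{1+R\operatorname{Re}[(1+\zeta)(1+\zeta')]}{1-R(1+\beta)}-\frac{1-R|1+\zeta|^2(1+\beta')}{1+R|1+\zeta|^2}.$$

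At $\zeta=\zeta'=0$ this equals $\kappa_0(R)=4R/(1-R^2)$. With $\Phi=(1+\kappa_0)\psi+\kappa_0-1$, equation (11) becomes

$$(1+\zeta)\zeta'=(\kappa-1)\zeta+(1+\psi(R))(\kappa-\kappa_0(R))+\Phi(R).\tag{12}$$

*Expansion.* The values at $R=R_*$ are:

| $g$ | $g(R_*)$ | $R_*\,dg/dR$ | $R_*^2\,d^2g/dR^2$ |
|---|---|---|---|
| $\kappa_0$ | $2$ | $2\sqrt2$ | $6-2\sqrt2$ |
| $\psi$ | $-1/3$ | $-4\sqrt2/9$ | $8(15\sqrt2-17)/189$ |
| $\Phi$ | $0$ | $0$ | $-4(3-\sqrt2)/7$ |

Thus $\kappa_0=2+4\sqrt2\,t+O(t^2)$ and $\Phi=-16\mu t^2+O(t^3)$, where $\mu=(3-\sqrt2)/14$. Both provisos before (11) hold near $t=\zeta=\zeta'=0$.

Give $t,\theta,\theta'$ weight one and $\beta,\beta'$ weight two. Let $O_3$ denote terms of weight at least three. Differentiating the formula for $\kappa$ gives

$$\kappa-\kappa_0(R)=(3\sqrt2-1)\beta+\beta'+(\sqrt2-1)\theta^2-\theta\theta'/\sqrt2+O_3.$$

At the origin, the difference of the two sides of (12) has Jacobian $\operatorname{diag}(1/3,1)$ with respect to $(\beta',\theta')$. So (12) and $t'=t+\ln|1+\zeta|$ define an analytic map near the origin:

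$$\begin{aligned}
t'&=t+\beta+\theta^2/2+O_3,\\
\theta'&=\theta+4\sqrt2\,t\theta+O_3,\\
\beta'&=(1+6\sqrt2)\beta+(1+\sqrt2)\theta^2-48\mu t^2+O_3.
\end{aligned}$$

*A slowly turning orbit.* The linear part fixes the plane $\beta=0$ pointwise, and its third eigenvalue is $1+6\sqrt2$. The center manifold theorem for maps (Kuznetsov, 2004, Chapter 5) gives a locally invariant $C^3$ surface tangent to that plane. Invariance forces the surface to have the form

$$\beta=\frac{48\mu t^2-(1+\sqrt2)\theta^2}{6\sqrt2}+O(|t|^3+|\theta|^3).$$

On it put $T=-4\sqrt2\,t$ and $r=\big(\tfrac23(2\sqrt2-1)\big)^{1/2}\theta/T$. For small $T>0$ and $r\in[1/2,2]$, the map is

$$T'=T-(r^2+\mu)T^2+O(T^3),\qquad r'=r+r(r^2+\mu-1)T+O(T^2).$$

Fix a small initial $T$ and vary the initial $r$ over $[1/2,2]$. While $r$ remains in this interval, $T$ stays positive and decreases. Since $0<\mu<3/4$, an orbit at $r=1/2$ leaves downwards at the next step, and an orbit at $r=2$ leaves upwards.

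Hence the initial values whose first exit is downwards, and those whose first exit is upwards, form disjoint nonempty relatively open sets. They cannot cover the interval, so some orbit never leaves.

On that orbit $1/T_{k+1}-1/T_k\asymp1$. Thus $T_k\asymp\theta_k\asymp1/k$ and $\beta_k=O(k^{-2})$, and the increments of $(t_k,\beta_k,\theta_k)$ are $O(k^{-2})$. Taking for $\phi_k$ the arguments of $X_k$, with $\phi_{k+1}-\phi_k=\arg(1+\zeta_k)$, proves (iii).

By rotational symmetry, $\lambda_k$ is a smooth function of $(t_k,\beta_k,\theta_k)$. Its value at the origin is $28(1+\sqrt2)$. This proves (i).

Finally, rotate about the $Z$-axis so that the first component of $a_k$ is real and positive. Then $J_k$ tends to

$$2\sqrt2\begin{pmatrix}19+10\sqrt2&0&-(19-4\sqrt2)\sqrt{R_*}\\0&7\sqrt2&0\\-(19-4\sqrt2)\sqrt{R_*}&0&-(27+19\sqrt2)\end{pmatrix}.$$

The first and last diagonal entries have opposite signs, so the determinant is negative. This proves (ii). ∎

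It remains to turn these directions into an exact run. With $h$ from (10) and any $L\ge0$, let

$$\varphi(z)=\tfrac12\|z\|^2+h(z)+L\|z\|^6,\qquad z\in\mathbb R^3.$$

For some constant $C$ we have $\nabla^2\varphi\succeq(1-C\|z\|^2+6L\|z\|^4)I$. So $\varphi$ is strongly convex when $L$ is large.

**Theorem 4:** Consider either of the following cases.

(a) Algorithm B for $f=\varphi(z)+\frac12v^2$ on $\mathbb R^4$, subject to $v=0$.

(b) Algorithm A, with any parameters allowed in Step 0, for $f=\varphi(z)+\frac12(w^2+v^2)$ on $\mathbb R^5$, subject to $w+v=0$ and $w-v=0$.

There are a feasible starting point and a positive definite starting matrix for which the run is infinite and has these properties:

- every step is the full step, and $x_k\to0$ Q-quadratically;
- $B_k$ and $B_k^{-1}$ are positive definite and bounded;
- $(B_k-\nabla^2f(0))d_0^k=o(\|d_0^k\|)$, where $d_0^k=s_k$ in case (a);
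- the accumulation set of $B_k$ is homeomorphic to a circle.

**Proof:** We prove (b) and then indicate the deletions that give (a).

*Scales.* Take $a_k$ and $\lambda_k$ from Lemma 3, and define the numbers

$$\rho_2=\rho_1^2,\qquad\rho_{k+2}=\lambda_k\rho_{k+1}\rho_k^2.$$

The ratios $\omega_k=\rho_{k+1}/\rho_k^2$ do not depend on $\rho_1$ and satisfy $\omega_{k+2}/\omega_k=\lambda_{k+1}/\lambda_k$. By Lemma 3(i), $\rho_{k+1}\asymp\rho_k^2$. Fix $\rho_1>0$ so small that $\rho_k\to0$.

Put $q_k=\rho_{k+1}/\rho_k$ and $r_k=\rho_k^{(\tau-2)/4}$. Then

$$\rho_k,\quad q_k,\quad r_{k+1},\quad\rho_{k-1}^\tau/\rho_k\quad\text{are all }O(r_k^2).\tag{13}$$

The run will start at a large index $k_0$. No constant below depends on $k_0$.

*The run in the hyperplane $v=0$.* Work in $\mathbb R^4$ with $x=(z,w)$, and regard $\mathbb R^3$ as the subspace $w=0$. For $k\ge k_0$, take as unknowns $\varepsilon_k\in\mathbb R^3$, scalars $\eta_{k+1}$ and $w_{k+1}$, and symmetric $4\times4$ matrices $C_k$, subject to

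$$\|(\varepsilon_k,\eta_{k+1})\|\le r_k,\qquad|w_{k+1}|\le8\rho_k^\tau,\qquad\|C_k-I\|\le4q_k.\tag{14}$$

Set $\eta_{k_0}=w_{k_0}=0$ and

$$z_k=\rho_k(a_k+\varepsilon_k),\qquad x_k=(z_k,w_k),\qquad g_k=\nabla\varphi(z_k).$$

Let $s_k$ and $y_k$ be the increments of $x_k$ and of $(g_k,w_k)$. By (13),

$$s_k=-\rho_k[a_k+\varepsilon_k+O(r_k^2)],\qquad y_k-s_k=-\rho_k^3[\nabla h(a_k+\varepsilon_k)+O(r_k^2)].\tag{15}$$

Let $\hat d_k$ be the unique vector with last component $-w_k$ for which the first three components of $C_k\hat d_k$ equal $-g_k$. Then $\hat d_k=-\rho_k(a_k+O(r_k))$. Define

$$\tilde C_k=U\big(C_{k+1},\,s_k,\,C_{k+1}s_k-(g_{k+1},\rho_{k+1}\eta_k)\big),\qquad\mathcal R_k=\rho_k^{-3}(y_k-\tilde C_{k+1}s_k).$$

Lemma 1(iii) and $q_{k+1}=O(q_k^2)$ give

$$\tilde C_k=I+q_k\big[\Delta(a_k,\,a_{k+1}+\eta_ke_4)+O(r_k)\big].\tag{16}$$

Use (16) at index $k+1$, together with (13), (15) and $q_{k+1}=\lambda_k\rho_k^2$. The constant term cancels by Lemma 3(i), leaving

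$$\begin{aligned}
\mathcal R_k&=\lambda_k\Delta(a_{k+1},\,a_{k+2}+\eta_{k+1}e_4)(a_k+\varepsilon_k)-\nabla h(a_k+\varepsilon_k)+O(r_k^2)\\
&=\hat J_k(\varepsilon_k,\eta_{k+1})+O(r_k^2).
\end{aligned}$$

Here $\hat J_k=\operatorname{diag}(J_k,\lambda_ka_k^Ta_{k+1})$, whose inverses are bounded by Lemma 3. For large $k_0$, the map

$$(\varepsilon_k,\eta_{k+1})\mapsto(\varepsilon_k,\eta_{k+1})-\hat J_k^{-1}\mathcal R_k,\qquad w_{k+1}\mapsto-\|\hat d_k\|^\tau,\qquad C_k\mapsto\tilde C_k$$

therefore preserves (14), and it has a fixed point.

At the fixed point $\mathcal R_k=0$, so $C_{k+1}s_k=y_k$. Lemma 1(ii) then gives

$$C_{k+1}=U(C_k,s_k,y_k),\qquad(C_ks_k)_{1,2,3}=-g_k,\qquad w_{k+1}=-\|\hat d_k\|^\tau.\tag{17}$$

*The full matrices.* Append the coordinate $v=0$ to $x_k$, $s_k$ and $y_k$. At $k=k_0$, take $W_{k_0}=n_{k_0}\in\mathbb R^4$ and the positive definite matrix

$$B_k=\begin{pmatrix}C_k&-C_kW_k\\-W_k^TC_k&1+W_k^TC_kW_k\end{pmatrix}.\tag{18}$$

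Update it by (2). By (17), its leading block remains $C_k$. The form (18) says that $B_k^{-1}e_5=(W_k,1)$. Lemma 1(i), with $e_5$ in place of $A$, shows that this form persists, with

$$W_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)W_k=\big(\Pi(a_k)+O(r_k)\big)W_k.\tag{19}$$

So $W_k$, $B_k$ and $B_k^{-1}$ are bounded.

*Algorithm A takes these steps.* The directions $d_0^k$ and $d^k$ are the unique vectors $d$ with $B_kd+\nabla f(x_k)\in\operatorname{range}A$ and, respectively,

$$F(x_k+d)=0\qquad\text{or}\qquad F(x_k+d)=-\|d_0^k\|^\tau e.$$

Here $\operatorname{range}A=\operatorname{span}(e_4,e_5)$. Thus $d_0^k=\hat d_k$, and $d^k=s_k$ by (17).

The penalties $c_k$ are positive and bounded, and

$$\begin{aligned}
D_k&=-\rho_k^2(1+O(r_k))-c_k\|F(x_k)\|_1,\\
G_k(x_{k+1})-G_k(x_k)&=-\tfrac12\rho_k^2(1+O(r_k))-c_k\|F(x_k)\|_1+O(\rho_k^\tau).
\end{aligned}$$

Since $\alpha<1/2$ and $\delta,\tau>2$, the tests (3) hold for all $k\ge k_0$ when $k_0$ is large. The starting point is feasible. As $\|x_k\|/\rho_k\to1$, the convergence is Q-quadratic.

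*Rotation.* By (19), the fourth component of $W_k$ converges. Write its first three components as $\gamma_kn_k+\nu_k$, with $\nu_k\perp n_k$.

By Lemma 3(iii), $\Pi(a_{k+1})\Pi(a_k)$ differs by $O(1/k)$ from a map of $\mathbb R^3$ that fixes $n_k$ and maps $n_k^\perp$ into itself with norm $\sqrt2-1$. Hence

$$\|\nu_{k+2}\|\le(\sqrt2-1)\|\nu_k\|+O(1/k).$$

Since $\nu_{k_0}=0$ and $\nu_{k_0+1}=O(1/k_0)$, it follows that $\nu_k=O(1/k)$.

The vector $\Pi(a_k)\nu_k$ is orthogonal to $n_k$, and $n_{k+1}^Tn_k=1+O(k^{-2})$. Therefore

$$\gamma_{k+1}=n_{k+1}^T\big(\gamma_kn_k+\Pi(a_k)\nu_k\big)+O(r_k)=\gamma_k+O(k^{-2}).$$

So $\gamma_k$ tends to a limit $1+O(1/k_0)$, which is nonzero for large $k_0$. As $\phi_{k+1}-\phi_k\asymp1/k$, the vectors $n_k$ accumulate on a whole circle. So do the $W_k$. Since $C_k\to I$, (18) gives the assertion on the accumulation set of $B_k$. Also $W_k^Ta_k\to0$, so $(B_k-I)d_0^k=o(\|d_0^k\|)$. This proves (b).

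For (a), fix any $\tau\in(2,3)$ in the definition of $r_k$. Delete the coordinate $w$ and the unknowns $w_k,\eta_k$, and take $\hat J_k=J_k$. Then (17) gives $C_ks_k=-g_k$, which is the step of Algorithm B. No tests are needed, and the rest is unchanged. ∎

The run in (a) is regular. Adding decoupled quadratic variables, free or constrained to zero, extends it to all $p\ge3$ and $m\ge1$. The run in (b) satisfies every hypothesis H 1 to H 7 of Zhu and Zhang (2006) except H 5. So H 5 does not follow from the others, even for the BFGS update and a strongly convex polynomial.

The starting data in these examples are specially chosen, and no claim is made about typical starting data. Whether nonconvergence can occur for a quadratic or cubic objective with $p\ge3$ is not decided here.
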